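\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\gm}{\bs\gamma}
\newcommand{\hg}{\widehat{\bs\gamma}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A short proof of asymptotic normality for the partial likelihood estimator in beta ARFIMA models with bounded regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Pumi, Valk, Bisognin, Bayer and Prass on $\beta$ARFIMA models: a locally unique partial maximum likelihood estimator exists with probability tending to one, and it is consistent and asymptotically normal. We assume a $\mathcal C^2$ inverse link with non-vanishing derivative, an open parameter space, bounded regressors and residuals at each parameter value, and the existence of the positive definite limiting information matrix named in the conclusion. The proof needs neither a martingale central limit theorem nor recursions for the derivatives of the predictor. We also show that the hypotheses can be met only if past responses enter through a bounded function and the fractional filter is truncated, so that the theorem is vacuous for the model exactly as originally written. Our proof covers the original and the modified models together, and we verify the hypotheses for a family of the latter.

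\medskip
\noindent\textbf{MSC subject classification:} 62M10 $\cdot$ 62F12 $\cdot$ 62J12.
\end{abstract}

\section{Introduction}

This work concerns large sample inference for time series of rates and proportions. \citet{Rocha2009} obtained a dynamic model for such data by combining the beta regression of \citet{Ferrari2004} with the GARMA recursion of \citet{Benjamin2003}. \citet{Pumi2019} added a fractional filter and called the result the $\beta$ARFIMA model. Their main result, Theorem 4.1, asserts the local existence and uniqueness, consistency and asymptotic normality of the partial maximum likelihood estimator (PMLE).

Let the responses $y_t\in(0,1)$ and the covariates $\bs x_t\in\R^l$ be adapted to a filtration $\{\F_t\}_{t\geq0}$. No model is imposed on the covariates. Given $\F_{t-1}$, the response $y_t$ has density
\begin{equation}\label{density}
f(y;\mu_t,\nu)=\frac{\Gamma(\nu)}{\Gamma(\nu\mu_t)\Gamma\big(\nu(1-\mu_t)\big)}\,y^{\nu\mu_t-1}(1-y)^{\nu(1-\mu_t)-1},\qquad 0<y<1.
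\end{equation}
Here $\nu>0$ and $\mu_t=g^{-1}(\eta_t)$, where the link $g:(0,1)\to\R$ is a continuous bijection and the predictor $\eta_t$ is $\F_{t-1}$-measurable.

The proof in \citet{Pumi2019} checks that the score is a martingale and refers to \citet{Fokianos1998,Fokianos2004} for the rest. That route combines a martingale central limit theorem with a continuity condition for the observed information on shrinking neighborhoods, in the manner of \citet{Fahrmeir1985}. It was developed for predictors that are linear in the parameter, whereas here every past residual depends on the parameter. \citet{Prass2022} comment on the lack of a general theory for GARMA-type models outside the canonical exponential family. The closest later work that we know is \citet{Liu2024}, which treats a first order beta autoregression with bounded feedback by means of geometric ergodicity and a martingale central limit theorem.

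In this work we give a direct proof. We solve the recursion for $\eta_t$, so that one bound on a complex neighborhood controls all of its derivatives. We then write \eqref{density} in natural parameters, which treats $\nu$ and the other coordinates alike. A single estimate of the Hessian on a fixed ball gives existence, uniqueness and the rate, and the beta integral gives the normal limit. The tools are classical. The local argument descends from \citet{Cramer1946}; see \citet{Foutz1977} for uniqueness and \citet{Hjort1993} for the use of concavity. Deducing normality of the score from the fact that densities integrate to one is an idea found in \citet{Sweeting1980} and \citet{Fahrmeir1985}.

One qualification is necessary. The original theorem assumes that the residuals $g(y_t)-\eta_t$ lie in a compact set, which is impossible under \eqref{density}. Taken literally, it is therefore true but empty. We do not use this contradiction. We let past responses enter through a general function $u$, the original model being $u=g$, and prove the theorem for all such models. It has content when $u$ is bounded and the filter is truncated, as Section \ref{s:scope} shows. We claim no limit theorem for unbounded residuals.

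\section{The model}

Fix a continuous, non-constant function $u:(0,1)\to\R$ and a truncation point $m\in\{1,2,\dots,\infty\}$. Let $\phi(z)=1-\sum_{j=1}^p\phi_jz^j$ and $\theta(z)=1+\sum_{j=1}^q\theta_jz^j$, and define
\[
(1-z)^{-d}\theta(z)=\sum_{k=0}^\infty c_kz^k,\qquad c(z)=\sum_{k=0}^mc_kz^k,\qquad \frac1{c(z)}=\sum_{k=0}^\infty b_kz^k .
\]
The coefficients $c_k$ and $b_k$ are polynomials in $(d,\bs\theta)$, and $c_0=b_0=1$. Write $u_t=u(y_t)$ and $h_t=u_t-\bs x_{t-1}'\bs\beta$. For $t\geq1$, the predictor and the residual are
\begin{equation}\label{model}
\eta_t=\alpha+\bs x_{t-1}'\bs\beta+\sum_{j=1}^p\phi_jh_{t-j}+\sum_{k=1}^mc_kr_{t-k},\qquad r_t=u_t-\eta_t .
\end{equation}
We set $r_t=0$ for $t\leq0$. The starting values $u_t$ and $\bs x_{t-1}$, $1-p\leq t\leq0$, are $\F_0$-measurable; they may be zeros or earlier observations.

The model of \citet{Pumi2019} has $u=g$ and $m=\infty$, and their computations use a finite $m$. A bounded alternative is $u(y)=g\big(\min\{\max\{y,\epsilon\},1-\epsilon\}\big)$ with $0<\epsilon<1/2$. Thresholds of this kind go back to \citet{Zeger1988} and are used for beta responses by \citet{Liu2024}.

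With $L$ the backward shift, \eqref{model} says that $c(L)r_t=\phi(L)h_t-\alpha$ for $t\geq1$. Hence
\begin{equation}\label{solved}
u_t-\eta_t=r_t=\sum_{k=0}^{t-1}b_k\big(\phi(L)h_{t-k}-\alpha\big).
\end{equation}
In particular, $\eta_t$ is a polynomial in the parameter $\gm=(\nu,d,\alpha,\bs\beta',\bs\phi',\bs\theta')'$.

\section{Parameter estimation}

The parameter space is a set $\Omega\subseteq(0,\infty)\times(-0.5,0.5)\times\R^{p+q+l+1}$, and the data follow \eqref{density} and \eqref{model} with $\gm=\gm_0$. Put
\[
\bs T_t=\begin{pmatrix}\log y_t\\ \log(1-y_t)\end{pmatrix},\qquad
\bs\xi_t(\gm)=\begin{pmatrix}\nu\mu_t\\ \nu(1-\mu_t)\end{pmatrix},\qquad
\Lambda(s_1,s_2)=\log\frac{\Gamma(s_1)\Gamma(s_2)}{\Gamma(s_1+s_2)} .
\]
Up to a term free of $\gm$, the partial log-likelihood is
\begin{equation}\label{loglik}
\ell(\gm)=\sum_{t=1}^n\ell_t(\gm),\qquad \ell_t(\gm)=\bs\xi_t(\gm)'\bs T_t-\Lambda\big(\bs\xi_t(\gm)\big).
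\end{equation}
Let $\bs\xi_t=\bs\xi_t(\gm_0)$, let $D_t$ be the Jacobian matrix of $\bs\xi_t(\cdot)$ at $\gm_0$, and set $\Sigma_t=\nabla^2\Lambda(\bs\xi_t)$ and $\bs\varepsilon_t=\bs T_t-\nabla\Lambda(\bs\xi_t)$. If $\bs v$ is $\F_{t-1}$-measurable and $\bs\xi_t+\bs v\in(0,\infty)^2$, the beta integral gives
\begin{equation}\label{mgf}
\log\E\big(e^{\bs v'\bs\varepsilon_t}\,\big|\,\F_{t-1}\big)=\Lambda(\bs\xi_t+\bs v)-\Lambda(\bs\xi_t)-\bs v'\nabla\Lambda(\bs\xi_t).
\end{equation}
Thus $\bs\varepsilon_t$ has conditional mean zero and conditional covariance $\Sigma_t$. This matrix is positive definite, because $1$, $\log y$ and $\log(1-y)$ are linearly independent.

Let $U=\nabla\ell$ be the partial score vector. By the chain rule,
\begin{equation}\label{derivs}
U(\gm_0)=\sum_{t=1}^nD_t'\bs\varepsilon_t,\qquad
\nabla^2\ell_t(\gm_0)=-D_t'\Sigma_tD_t+\sum_{i=1}^2\varepsilon_{t,i}\nabla^2\xi_{t,i}(\gm_0).
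\end{equation}
The conditional information matrix at $\gm_0$ is therefore
\[
G_n=-\sum_{t=1}^n\E\big(\nabla^2\ell_t(\gm_0)\,\big|\,\F_{t-1}\big)=\sum_{t=1}^nD_t'\Sigma_tD_t .
\]

\section{Asymptotic theory}\label{s:theory}

Collect the regressors of \eqref{model} in the vector
\[
\bs Z_t(\gm)=(1,\bs x_{t-1}',h_{t-1},\dots,h_{t-p},r_{t-1},\dots,r_{t-m})',
\]
which is an infinite sequence when $m=\infty$.

\subsubsection*{Assumptions}
\begin{enumerate}[(A)]
\item The function $g^{-1}$ is of class $\mathcal C^2$ and its derivative does not vanish.
\item The set $\Omega$ is open and contains $\gm_0$.
\item For each $\gm\in\Omega$, the entries of $\bs Z_t(\gm)$, $t\geq1$, are almost surely bounded by a constant, which may depend on $\gm$.
\item $G_n/n$ converges in probability to a non-random positive definite matrix $G=G(\gm_0)$.
\end{enumerate}

Assumptions A and B are those of \citet{Pumi2019}. Assumption C keeps only the boundedness contained in their compactness condition, and drops their rank condition. Their wording needs some interpretation. We place the compact set in the space where $\bs Z_t$ takes its values, rather than in $\Omega$. We read their projection residual $\bs h(t,j)$ as $h_{t-j}$, the regressor that multiplies $\phi_j$. Since $\bs Z_t$ depends on $\gm$, we read the condition for each $\gm\in\Omega$, as its last sentence suggests.

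Their fourth assumption is the weak convergence of the empirical distribution of $\bs Z_t$ to a non-degenerate limit. They state our D as a consequence of it, and this is what defines the matrix $G(\gm_0)^{-1}$ in their conclusion. So D holds whenever that conclusion has a meaning, and their theorem is the case $u=g$ of the one below. Proposition \ref{p:info} derives D from a weak convergence hypothesis.

\begin{theorem}\label{main}
Under Assumptions A--D there is a non-random closed ball $\B\subset\Omega$ centered at $\gm_0$ such that, with probability tending to one, $U$ has exactly one zero $\hg$ in $\B$, and $\hg$ is the unique maximizer of $\ell$ on $\B$. However $\hg$ is defined outside this event,
\[
\hg\overset{P}{\longrightarrow}\gm_0\qquad\mbox{and}\qquad
\sqrt n(\hg-\gm_0)\overset{d}{\longrightarrow}N_{p+q+l+3}\big(\bs0,G^{-1}\big).
\]
\end{theorem}

Below, $|\cdot|$ is the Euclidean norm or the associated matrix norm. The letter $K$ stands for non-random constants that depend on neither $t$ nor $n$, and bounds on random variables hold almost surely. For a power series, $\|\cdot\|_1$ is the sum of the absolute values of the coefficients; this norm is submultiplicative. The recursion enters the proof only through the following lemma, whose first half is the familiar argument that a filter with bounded output has summable coefficients.

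\begin{lemma}\label{l:bounds}
Under B and C, the function $u$ is bounded, $\|1/c\|_1<\infty$ on $\Omega$, and $d_0>0$ if $m=\infty$. Moreover, $\eta_t$ and its derivatives of order at most three are bounded by $K$ on some non-random closed ball $\B\subset\Omega$ centered at $\gm_0$.
\end{lemma}

\begin{proof}
Take any point of $\Omega$ and vary only $(\alpha,\bs\beta,\bs\phi)$. By \eqref{solved}, the entries of $\bs Z_t$ are polynomials of degree at most two in these variables. Assumption C and Lagrange interpolation on a finite grid inside $\Omega$ bound their coefficients, uniformly in $t$. Thus the covariates and the starting values are bounded, and so is the constant term of $r_t$:
\[
\Big|\sum_{k=0}^{t-1}b_k\,u(y_{t-k})\Big|\leq K .
\]
As \eqref{density} is positive and $u$ is continuous, this holds at every $(y_1,\dots,y_t)\in(0,1)^t$. Let $u^+\neq u^-$ be any two values of $u$. Choose $u(y_{t-k})=u^+$ if $b_k\geq0$ and $u^-$ otherwise, then make the opposite choice, and subtract. We get $|u^+-u^-|\sum_{k<t}|b_k|\leq2K$. Since $b_0=1$, the function $u$ is bounded, and $\|1/c\|_1<\infty$.

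Next we show that $\|1/c\|_1$ is bounded on a complex neighborhood of $\gm_0$. If $m<\infty$, then $c$ depends continuously on $\gm$ in $\|\cdot\|_1$, and the Neumann series gives the bound. If $m=\infty$, then $1/c(z)=(1-z)^d/\theta(z)$ is bounded on $|z|<1$ at every point of $\Omega$. As $d<1$, this forces $d\geq0$ and $\theta(z)\neq0$ for $|z|\leq1$. Hence $\|1/\theta\|_1<\infty$, and $d_0>0$ because $\Omega$ is open. The Neumann series now bounds $\|1/\theta\|_1$ near $\gm_0$. For $k\geq1$, the coefficient of $z^k$ in the other factor $(1-z)^d$ is
\[
-\frac dk\prod_{j=1}^{k-1}\Big(1-\frac dj\Big)=O\big(k^{-1-\operatorname{Re}d}\big),
\]
uniformly for complex $d$ near $d_0$, so its norm is bounded as well.

By \eqref{solved}, the polynomials $\eta_t$ are bounded by $K$ on a fixed complex neighborhood of $\gm_0$. Cauchy's inequalities bound their derivatives on a smaller ball.
\end{proof}

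\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the Hessian.} By Lemma \ref{l:bounds}, the points $\bs\xi_t(\gm)$, $\gm\in\B$, lie in a fixed compact subset of $(0,\infty)^2$. Hence $\E(|\bs T_t|^2\,|\,\F_{t-1})\leq K$. The functions $g^{-1}$ and $\Lambda$ and their first two derivatives are uniformly continuous on compact sets. By the lemma and the chain rule, the first two derivatives of $\bs\xi_t(\cdot)$ and $\Lambda(\bs\xi_t(\cdot))$ are then bounded by $K$ on $\B$ and share a non-random modulus of continuity. So \eqref{loglik} gives
\[
|\nabla^2\ell_t(\gm)-\nabla^2\ell_t(\gm_0)|\leq(1+|\bs T_t|)\,\omega(|\gm-\gm_0|),\qquad\gm\in\B,
\]
where $\omega$ is non-random, bounded and non-decreasing, with $\omega(0+)=0$.

By orthogonality, averages of martingale differences with bounded second moments tend to zero in mean square. Apply this to $|\bs T_t|-\E(|\bs T_t|\,|\,\F_{t-1})$ and to the last term in \eqref{derivs}. Together with D, this shows that $H_n=-\nabla^2\ell/n$ satisfies
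\begin{equation}\label{hessian}
|H_n(\gm)-G|\leq\Delta_n+K\omega(|\gm-\gm_0|),\qquad\gm\in\B,
\end{equation}
where $\Delta_n$ does not depend on $\gm$ and tends to zero in probability.

\emph{Step 2: the estimator.} Let $\lambda>0$ be the smallest eigenvalue of $G$, and shrink $\B$ until the last term of \eqref{hessian} is at most $\lambda/4$. On the event $\{\Delta_n\leq\lambda/4\}$, whose probability tends to one, $H_n\geq(\lambda/2)I$ throughout $\B$. Then $\ell$ is strictly concave on $\B$ and has a unique maximizer $\hg$ there. By Taylor's formula,
\[
0\leq\ell(\hg)-\ell(\gm_0)\leq|U(\gm_0)|\,|\hg-\gm_0|-\frac{n\lambda}4|\hg-\gm_0|^2 .
\]
Since $\E|U(\gm_0)|^2=\E\operatorname{tr}G_n\leq Kn$, we get $\hg-\gm_0=O_P(n^{-1/2})$. So $\hg$ is consistent and, with probability tending to one, interior to $\B$. It is then a zero of $U$, and the only one in $\B$ by strict concavity. Integrating the Hessian along the segment from $\gm_0$ to $\hg$ and using \eqref{hessian}, we obtain
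\begin{equation}\label{linear}
\frac{U(\gm_0)}{\sqrt n}=\big(G+o_P(1)\big)\sqrt n(\hg-\gm_0).
\end{equation}

\emph{Step 3: the score.} Fix a vector $\bs a$, and put $S_n=\bs a'U(\gm_0)/\sqrt n=\sum_{t=1}^n\bs v_t'\bs\varepsilon_t$, where $\bs v_t=D_t\bs a/\sqrt n$. As $|\bs v_t|\leq K/\sqrt n$, identity \eqref{mgf} applies to every $\bs v_t$ once $n$ is large. Its right-hand side is $\F_{t-1}$-measurable and equals $\frac12\bs v_t'\Sigma_t\bs v_t$ up to an error of at most $Kn^{-3/2}$. Let $Q_n$ be the sum of these right-hand sides over $t\leq n$. Then $|Q_n|\leq K$, and $Q_n\to Q=\frac12\bs a'G\bs a$ in probability by D. Successive conditioning gives
\[
\E\,e^{S_n-Q_n}=1 .
\]
In particular $\E e^{S_n}\leq K$ for large $n$, and replacing $\bs a$ by $2\bs a$ gives $\E e^{2S_n}\leq K$. By the Cauchy--Schwarz inequality and bounded convergence,
\[
\big|\E e^{S_n}-e^Q\big|^2=\big|\E\big[e^{S_n}(1-e^{Q-Q_n})\big]\big|^2\leq K\,\E\big[(1-e^{Q-Q_n})^2\big]\longrightarrow0 .
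\]
This holds for all multiples of $\bs a$, so the moment generating function of $S_n$ converges to that of $N(0,\bs a'G\bs a)$. Convergence of moment generating functions on an interval around zero implies convergence in distribution \citep{Curtiss1942}. By the Cram\'er--Wold device, $U(\gm_0)/\sqrt n$ converges in distribution to $N(\bs0,G)$, and \eqref{linear} finishes the proof.
\end{proof}

\begin{remark}
The three steps apply to any $\F_{t-1}$-measurable predictor that satisfies the last assertion of Lemma \ref{l:bounds}. They also apply when some coordinates of $\gm$ are held at their true values. In that case D is needed only for the submatrix of $G_n$ that belongs to the estimated coordinates.
\end{remark}

\section{Scope of the assumptions}\label{s:scope}

This section is not needed for the proof of Theorem \ref{main}. It examines when the assumptions hold.

\subsection{The limiting information matrix}

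Here all quantities are evaluated at $\gm_0$. We adjust the weak convergence hypothesis of \citet{Pumi2019} in two ways. The gradient of $\eta_t$ depends on the whole past, so we ask for convergence of blocks of consecutive vectors $\bs Z_t$. Also, $\bs\beta$ enters \eqref{model} only through $\phi(L)\bs x_{t-1}$, so we impose non-degeneracy on the vector $\widetilde{\bs Z}_t$ obtained from $\bs Z_t$ by putting $\phi(L)\bs x_{t-1}$ in place of $\bs x_{t-1}$. The two vectors coincide if $p=0$ or $l=0$.

\begin{proposition}\label{p:info}
Assume A--C and $2q<m<\infty$. Suppose that, for every $k\geq0$ and every bounded continuous $F$, the average
\begin{equation}\label{blocks}
\frac1n\sum_{t=k+1}^nF(\bs Z_t,\dots,\bs Z_{t-k})
\end{equation}
converges in probability to a constant. Suppose also that the resulting limit of $n^{-1}\sum_{t=1}^n\widetilde{\bs Z}_t\widetilde{\bs Z}_t'$ is positive definite. Then D holds.
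\end{proposition}

\begin{proof}
Let $\bs\zeta_t$ be the gradient of $\eta_t$ with respect to $(d,\alpha,\bs\beta,\bs\phi,\bs\theta)$, with $\bs\zeta_t=\bs0$ for $t\leq0$. Let $J$ be the Jacobian matrix of $(\alpha,\bs\beta,\bs\phi,c_1,\dots,c_m)$ with respect to the same variables. Differentiating $c(L)r_t=\phi(L)h_t-\alpha$ gives
\begin{equation}\label{gradient}
c(L)\bs\zeta_t=J'\widetilde{\bs Z}_t,\qquad\mbox{so that}\qquad\bs\zeta_t=\sum_{j=0}^{t-1}b_jJ'\widetilde{\bs Z}_{t-j}.
\end{equation}
The matrix $D_t'\Sigma_tD_t$ is a fixed continuous function of the bounded vector $(\eta_t,\bs\zeta_t)$, and $\eta_t$ is linear in $\bs Z_t$. Since $\sum|b_j|<\infty$, cutting the sum in \eqref{gradient} at lag $k$ changes $G_n/n$ by at most a non-random $\epsilon_k\to0$, uniformly in $n$. After the cut, all but finitely many summands are one continuous function of $(\bs Z_t,\dots,\bs Z_{t-k-p})$, so their average converges in probability to a constant matrix. These matrices form a Cauchy sequence in $k$, and $G_n/n$ converges in probability to their limit $G$.

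Now suppose that $\bs a'G\bs a=0$, where $\bs a=(a_\nu,\bs w')'$. We have
\[
D_t\bs a=\begin{pmatrix}\mu_t&\nu/g'(\mu_t)\\ 1-\mu_t&-\nu/g'(\mu_t)\end{pmatrix}\begin{pmatrix}a_\nu\\ \bs w'\bs\zeta_t\end{pmatrix}.
\]
This square matrix and $\Sigma_t$ are invertible and depend continuously on the bounded quantity $\eta_t$. Hence $a_\nu^2+(\bs w'\bs\zeta_t)^2\leq K\bs a'D_t'\Sigma_tD_t\bs a$. By \eqref{gradient} and the triangle inequality in $\R^n$,
\[
\sum_{t=1}^n\big((J\bs w)'\widetilde{\bs Z}_t\big)^2\leq\|c\|_1^2\sum_{t=1}^n(\bs w'\bs\zeta_t)^2 .
\]
Averaging and passing to the limit, we find $a_\nu=0$ and $J\bs w=\bs0$.

The $\alpha$, $\bs\beta$ and $\bs\phi$ components of $\bs w$ therefore vanish. Write $\dot d$ and $\dot\theta_1,\dots,\dot\theta_q$ for the others. The derivative of $(1-z)^{-d}\theta(z)$ in the direction $\bs w$ vanishes modulo $z^{m+1}$, that is,
\[
\sum_{j=1}^q\dot\theta_jz^j\equiv\dot d\,\theta(z)\log(1-z)\pmod{z^{m+1}} .
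\]
Comparing coefficients of $z^k$ for $k=q+1,\dots,2q+1$ gives $\dot d\,R(k)=0$, where $R(s)=1/s+\sum_{j=1}^q\theta_j/(s-j)$. The rational function $R$ has a pole at zero and a numerator of degree at most $q$, so it cannot have $q+1$ zeros. Thus $\dot d=0$, then every $\dot\theta_j=0$, and $\bs a=\bs0$.
\end{proof}

\subsection{A family that satisfies the assumptions}

\begin{proposition}\label{p:example}
Assume A. Let $u$ be bounded, $m<\infty$, $l=p=q=0$ and $\Omega=(0,\infty)\times(-0.5,0.5)\times\R$. Then B--D hold for every $\gm_0\in\Omega$.
\end{proposition}

\begin{proof}
The polynomial $c$ has no zero in $|z|\leq1$. For $d\leq0$ this follows from $\sum_{k=1}^m|c_k|=1-\prod_{j=1}^m(1+d/j)<1$. For $d>0$ the coefficients are positive and strictly decreasing, and by the Enestr\"om--Kakeya theorem all zeros have modulus at least $\min_{k<m}c_k/c_{k+1}>1$. So $b_k$ decays geometrically, and \eqref{solved} gives C.

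At $\gm_0$, the vector $(r_{t-1},\dots,r_{t-m})$ is a Feller Markov chain started at $\bs0$. The closure of the set of states reachable from $\bs0$ is compact and invariant, so it carries an ergodic invariant law. By the ergodic theorem it contains a state $\bs s$ such that, for the chain started at $\bs s$, the averages \eqref{blocks} converge almost surely to their stationary expectations.

Run the recursion from $\bs0$ and from $\bs s$ on the same sequence $\{y_t\}$. The differences $\delta_t$ of the residuals solve $c(L)\delta_t=0$, so they are non-random and decay geometrically. The two versions of \eqref{blocks} therefore have the same limits. The two predictors are bounded and differ by $|\delta_t|$, so the Kullback--Leibler divergence between the two conditional densities of $y_t$ is at most $K\delta_t^2$. By the chain rule for divergences, the law of $\{y_t\}$ started at $\bs0$ has finite divergence from the law started at $\bs s$, and hence is absolutely continuous with respect to it. The almost sure convergence thus holds from $\bs0$ too.

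Under the stationary law, $r_t$ is non-degenerate given its past. So no non-trivial linear combination of $1,r_{t-1},\dots,r_{t-m}$ vanishes almost surely, and Proposition \ref{p:info} applies.
\end{proof}

\subsection{The original specification}

The last proposition explains why we allowed $u\neq g$ and $m<\infty$. Its third part makes precise a trapping effect described informally by \citet{Liu2024}.

\begin{proposition}\label{p:limits}
Assume A and B.
\begin{enumerate}[(i)]
\item If $u=g$, then C fails.
\item If $m=\infty$ and C holds, then the $(\alpha,\alpha)$ entry of $G_n/n$ tends to zero, so D fails.
\item If $u=g$ is the logit, $l=0$ and $\rho=\phi_1+\theta_1+d\neq0$ at $\gm_0$, with absent coefficients read as zero, then $|\eta_t(\gm_0)|\to\infty$ with positive probability.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The link maps $(0,1)$ onto $\R$, whereas C forces $u$ to be bounded by Lemma \ref{l:bounds}.

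(ii) By Lemma \ref{l:bounds} and its proof, $\sum|b_k|<\infty$, $d_0>0$ and $\theta(1)\neq0$. By \eqref{solved},
\[
\frac{\partial\eta_t}{\partial\alpha}=\sum_{k=0}^{t-1}b_k\longrightarrow\lim_{z\uparrow1}\frac{(1-z)^{d_0}}{\theta(z)}=0 .
\]
The entry in question is at most $Kn^{-1}\sum_{t\leq n}(\partial\eta_t/\partial\alpha)^2$.

(iii) Write $\bs\xi_t=(s_1,s_2)'$. The conditional density of $u_t$ is positive on $\R$ and at most
\[
e^{-\Lambda(s_1,s_2)}=\frac{s_1s_2\,\Gamma(\nu)}{\Gamma(s_1+1)\Gamma(s_2+1)}\leq K\mu_t(1-\mu_t)\leq Ke^{-|\eta_t|}.
\]
Also, $\eta_{t+1}-\rho u_t$ is $\F_{t-1}$-measurable. So, for $M>0$, on the event $\{|\eta_t|\geq M+t\}$,
\[
P\big(|\eta_{t+1}|<M+t+1\,\big|\,\F_{t-1}\big)\leq K(M+t+1)e^{-M-t},
\]
with $K$ independent of $M$. Choose $M$ so that these bounds have sum less than $1/2$. The event $\{|\eta_2|\geq M+2\}$ has positive probability. Given this event, $|\eta_t|\geq M+t$ for all $t\geq2$ with probability at least $1/2$.
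\end{proof}

\begin{remark}
The list of information blocks in Section 3.2 of \citet{Pumi2019} gives $\operatorname{tr}(W)$ for the $(\alpha,\alpha)$ entry. This omits the factor $(\partial\eta_t/\partial\alpha)^2$, which is present in their general formula and is responsible for (ii). Our $G_n$ agrees with the general formula.
\end{remark}

\section{Conclusion and final remarks}

Under Assumptions A--D, the local existence and uniqueness, consistency and asymptotic normality of the PMLE follow from the solved recursion \eqref{solved}, the Hessian estimate \eqref{hessian} and the beta integral \eqref{mgf}. The argument uses only two derivatives of the link, and it requires neither stationarity nor a model for the covariates. Invertibility of the moving average part is not an extra hypothesis, since it follows from the boundedness of the residuals.

The assumptions can be satisfied with bounded feedback and a truncated filter. They cannot be satisfied when past responses enter through the link itself. For the logit link, Proposition \ref{p:limits}(iii) shows that the obstacle goes beyond the compactness condition, because the predictor can diverge. With an untruncated filter and Assumption C, the information on the intercept grows more slowly than $n$. A limit theory for these cases would need different hypotheses or a different normalization, and we have not attempted one.

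\end{document}
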